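# The Graph Alone Guarantees Satisfiability: Random $k$-SAT with Worst-Case Polarities

Claude

*Autonomous unpublished manuscript*

## Abstract

Geometric analyses of neural SAT solvers describe a formula through its graph, although satisfiability also depends on which literals are negated. We ask how much the graph decides by itself. We prove that, for large $k$ and clause density at most $2^k\ln 2-k^2$, a random variable–clause graph is with high probability satisfiable under **every** choice of polarities. At density $2^k\ln2$, almost every choice is unsatisfiable. This determines the threshold of the adversarial satisfiability problem of Castellana and Zdeborová up to an exponentially small relative error; the best published lower bound we know has order $2^k/k^2$. We also show that, given four explicit expansion properties of the graph, the failure probability is superexponentially small. The proof yields exact solutions without locally repairing approximate ones, so it is unaffected by the freezing of variables.

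## 1 Introduction

An instance of the Boolean Satisfiability Problem (SAT) has two parts. A bipartite graph records which variables occur in which clauses, and a polarity on each edge records whether the occurrence is negated. Both parts are random in random $k$-SAT, so the classical theory does not tell us which of them is responsible for the existence of solutions.

This distinction matters for the study of Graph Neural Network (GNN) solvers [17]. Skenderi [18] showed that the graphs of dense random formulas have strongly negative Ricci curvature. He argued that this obstructs learning, and observed a SAT/UNSAT-like transition in solver performance as a function of curvature statistics. These statistics ignore most of the logical content of a formula. A basic question therefore comes first: *up to what density is satisfiability a property of the graph?*

To make this precise, draw the graph at random and let an adversary with unlimited computing power inspect it and choose all the polarities. Castellana and Zdeborová [9] introduced this problem. Using the cavity method, they predicted that the adversary can do little better than balancing the positive and negative occurrences of each variable. Experiments of Bardoscia, Nagaj and Scardicchio [4] for $k=3$ suggested a much stronger adversary. The published rigorous bounds that we know differ by a factor of order $k^2$.

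We close this gap for large $k$. The adversarial threshold lies between $2^k\ln2-k^2$ and $2^k\ln 2$. Thus worst-case polarities move the satisfiability threshold by at most a fraction $O(k^22^{-k})$.

There are two obstacles. First, the adversary has $2^{kM}$ choices on a graph with $M$ clauses, far more than a second moment bound can handle. Second, entropy arguments naturally leave $o(N)$ clauses violated, where $N$ is the number of variables. Above about half the threshold, all solutions are predicted to contain frozen variables [6], so one cannot expect to repair those clauses locally.

Our main new tool addresses both obstacles. We split the clauses into small batches and truncate the expansion of each batch at its own degree, with the degrees growing rapidly from batch to batch. The low-degree parts can be averaged *exactly*. Each high-degree part is exponentially small, except with a probability small enough for a union bound over the adversary.

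## 2 Background

### 2.1 Random and Adversarial $k$-SAT

Let $\alpha=M/N$ be the clause density. With uniformly random polarities and large $k$, the satisfiability threshold is $2^k\ln2-(1+\ln2)/2+o_k(1)$ [1, 10, 12]. Other polarity laws, independent of the graph, are treated in [16]. Feige and Jozeph [13] separate the roles of the graph and the polarities in worst-case complexity. Anderson, Manohar and Xu [3] study algorithms for random graphs with worst-case polarities.

Lower bounds for the adversarial problem come from the Lovász local lemma and its quantum version [2], which reach density of order $2^k/k^2$. This is the limit of arguments that use only degrees [14]. The quantum bounds apply because a graph that is satisfiable for generic rank-one quantum constraints is satisfiable for all polarities [15].

### 2.2 Graph Representations and Curvature

We use the variable–clause graph. Each choice of polarities splits its variable nodes in two and gives one of the literal–clause graphs studied in [18]. Our theorem covers all of these at once.

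On a bipartite graph, the Balanced Forman Curvature [20] of an edge with endpoint degrees $d,k\ge2$ is at least $2/d+2/k-2$, with equality if the edge lies on no 4-cycle [18]. A sparse random graph has boundedly many 4-cycles in expectation. Almost all its edges are therefore as negatively curved as their degrees allow.

### 2.3 Earlier Ideas Used in the Proof

Reweighting satisfying assignments is due to Achlioptas and Peres [1]. The exact local uniformity given by pairwise independence and expansion comes from work on integrality gaps [5]. Using many nearly orthogonal replicas to obtain superexponential estimates follows an idea of Subag [19] in spin glass theory. We also use the multiplicativity of the spectral norm of nonnegative tensors [21]. We prove each of these ingredients in the form needed.

## 3 Satisfiability under All Polarities and Its Relationship with GNNs

**Setting and Notation.** A graph $G$ is an array of variables $X_{aj}\in[N]$, indexed by *slots* $(a,j)\in[M]\times[k]$. The degree $d_x$ is the number of slots occupied by $x$. A *signing* is an array $s_{aj}\in\{\pm1\}$. An assignment $\sigma\in\{\pm1\}^N$ violates clause $a$ when $s_{aj}\sigma(X_{aj})=1$ for all $j$. We write $\langle f\rangle$ for the uniform average of $f$ over assignments, and set
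$$\alpha_k=2^k\ln2-k^2,\qquad \rho=2^{-k}.$$
Throughout, $k$ is a sufficiently large constant and $N$ is sufficiently large in terms of all other parameters.

**Data Model.** There are $M=\lfloor\alpha N\rfloor$ clauses, each an independent uniform $k$-tuple of distinct variables. The lemmas and proofs use the *slot model*, in which all $X_{aj}$ are independent and uniform. Conditioning on distinct variables within each clause recovers the data model. This event has probability bounded away from zero, so it changes our probability bounds by only a constant factor.

**Characterizing the satisfiable regime.** Our main result is the following. All proofs are in Appendix A.

**Theorem 3.1.** *There is $k_0$ such that the following hold for every $k\ge k_0$.*

*(a) If $\alpha\le 2^k\ln2-k^2$, then with probability tending to one, every signing of $G$ is satisfiable and has at least $\exp(2^{-k}N)$ satisfying assignments.*

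*(b) If $\alpha\ge2^k\ln2$, then all but an $o(1)$ fraction of the signings of $G$ are unsatisfiable.*

From now on, $\alpha=\alpha_k$. The geometric information used in part (a) can be listed explicitly.

**Definition 3.1.** Given $\eta>0$, the graph $G$ is *expanding* if:

- **(E1)** Each clause has $k$ distinct variables, and $\sum_x d_x^2\le2(k\alpha)^2N$.
- **(E2)** Every nonempty set $S$ of at most $\eta N$ clauses contains a clause with at least $k-2$ variables that occur in no other clause of $S$.
- **(E3)** For $\tau\in\{1,k^{-16}\}$ and all $B\subseteq U\subseteq[N]$ with $|B|\le\tau N$, at most $e^2k^2\alpha\sqrt\tau\,|U|$ clauses have one slot in $B$ and another in $U$.
- **(E4)** For $\gamma\in\{1/k,2^{-k/2}\}$, every $U\subseteq[N]$ meets at least $(1-\gamma)M\big(1-(1-|U|/N)^k\big)-N/\gamma$ clauses.

**Proposition 3.1.** *There is $\eta=\eta(k)>0$ such that $G$ is expanding with probability tending to one.*

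We fix this $\eta$.

**Theorem 3.2.** *For every $C>0$ and all large $N$,*
$$\mathbb P\big(G\text{ is expanding and some signing has fewer than }e^{\rho N}\text{ solutions}\big)\le e^{-CN}.$$

Outside a superexponentially rare event, a failure of expansion is thus the only obstruction to satisfiability. We now describe the three ingredients of the proof.

**A weighted count of solutions.** To control high degrees, we sometimes discard one literal of a clause, which only strengthens the formula. A *pattern* consists of a signing, a set $R\subseteq[M]$ of active clauses, and sets $J_a\subseteq[k]$ of *retained* slots. We require $|J_a|\ge k-1$, with equality for at most $\rho N$ clauses. Patterns are defined without reference to $G$, and there are $e^{O(N)}$ of them.

Let $\mathcal T_a=\{T\subseteq J_a:|T|\ge3\}$ and $D_a=|\mathcal T_a|$. For $m\in[-1,1]^N$ and $\sigma\in\{\pm1\}^N$, define
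$$g_a(m)=-\frac1{D_a}\sum_{T\in\mathcal T_a}\prod_{j\in T}s_{aj}m(X_{aj}),\qquad \nu(\sigma)=2^{-N}\prod_{a\in R}\big(1+g_a(\sigma)\big).$$
For a set $S$ of clauses, put $g_S=\prod_{a\in S}g_a$.

**Lemma 3.1.** *The weights have the following properties.*

*(a) $|g_a|\le1$, and $g_a(\sigma)=-1$ if $\sigma$ violates clause $a$.*

*(b) If $u_1\ge u_2$ are the two largest of the numbers $|m(X_{aj})|$, $j\in[k]$, then $g_a(m)\le2k^5\rho\,u_1u_2^2$.*

*(c) Define $t_a(\varnothing)=1$, $t_a(T)=2/D_a$ for $T\in\mathcal T_a$, and $t_a(T)=0$ otherwise. For all $x_1,\dots,x_k:\{0,1\}\to[0,\infty)$,*
$$\sum_{T\subseteq[k]}t_a(T)\prod_{j=1}^kx_j(\mathbf 1_{j\in T})\le\prod_{j=1}^k\|x_j\|_2 .$$

**Removing the directions favored by the adversary.** The adversary can concentrate $\nu$ along a chosen direction, for instance by making all literals positive. We show that boundedly many balance conditions remove all such effects.

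Let $h$ be the binary entropy in nats, and put $I(t)=\ln2-h((1-t)/2)$. This function is convex on $[-1,1]$ and satisfies $t^2/2\le I(t)\le\ln2$. For a vector $m$, put $I(m)=\sum_xI(m(x))$.

For a partition $\mathcal P$ of $[N]$, let $\sigma^{\mathcal P}$ be the vector obtained by replacing each coordinate of $\sigma$ by its average over its cell. We call $\sigma$ *$\delta$-balanced on $\mathcal P$* if $\|\sigma^{\mathcal P}\|_1\le\delta N$. A nonnegative measure $\mu$ on assignments is *$(\varepsilon,n)$-spread* if every partition $\mathcal P$ with at most $n$ cells satisfies
$$\sum_\sigma\mu(\sigma)\exp\Big(\min\big\{\tfrac12I(\sigma^{\mathcal P}),\,\rho N\big\}\Big)\le e^{\varepsilon N}.$$
Any smaller measure is then also spread.

**Lemma 3.2.** *There is $\delta=\delta(k)>0$ such that, for every $C>0$, there is $n=n(k,C)$ with the following property. For all $\varepsilon>0$ and $n'\in\mathbb N$, the statement below holds with probability at least $1-e^{-CN}$.*

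*If $G$ is expanding, then every pattern has a partition $\mathcal Q$ with at most $n$ cells such that the restriction of $\nu$ to assignments $\delta$-balanced on $\mathcal Q$ is $(\varepsilon,n')$-spread and has no atom larger than $e^{-3\rho N/2}$.*

It is essential that $\delta$ and $n$ do not depend on $\varepsilon$ or $n'$.

**Cancellation within a batch.** Lemma 3.2 gives only upper bounds for positive sums. The next lemma converts them into cancellation in a signed sum.

**Lemma 3.3.** *Fix the signs and retained slots of a set $F$ of clauses. Place the retained slots on a set $U\subseteq[N]$, with $|U|\le\rho N$, by a uniformly random bijection. For $\theta>0$, let*
$$H=\sum_{S\subseteq F,\ |S|>\theta N}g_S .$$
*If $K$ is a positive even integer and $\mu$ is a fixed real signed measure with $|\mu|$ $(\varepsilon,2^K)$-spread, then*
$$\mathbb E\Big(\sum_\sigma\mu(\sigma)H(\sigma)\Big)^K\le(N+1)^{(k+1)2^K}\big(2^{-\theta N}e^{\varepsilon N}\big)^K .$$

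To combine the lemmas, we split the clauses into batches $F_1,\dots,F_r$. We write the weight of batch $i$ as $W_i=\prod_{a\in F_i}(1+g_a)=L_i+H_i$, where $L_i$ collects the terms $g_S$ with $|S|\le\theta_iN$ and $\theta_1\ll\dots\ll\theta_r\ll1$. If $\chi$ is the indicator of the balance conditions, then
$$\langle\chi W_1\cdots W_r\rangle=\langle\chi L_1\cdots L_r\rangle+\sum_{i=1}^r\langle\chi L_1\cdots L_{i-1}H_iW_{i+1}\cdots W_r\rangle. \tag{1}$$
Expansion makes the first term $1+o(1)$. In the $i$-th summand, the gain $2^{-\theta_iN}$ from Lemma 3.3 outweighs the size of $L_1\cdots L_{i-1}$. The left side is therefore positive, and only exact solutions contribute to it.

**Implications for Geometry and Solvers.** Very negative curvature is compatible with the strongest possible guarantee of satisfiability. However, the limiting distribution of curvature cannot supply that guarantee. Adding a component with $2^k$ clauses on the same $k$ variables leaves this distribution unchanged and permits an unsatisfiable signing. Such a component violates (E2).

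The theorem also separates the two tasks given to neural solvers. Below $\alpha_k$, the answer to the decision task is the same for every signing of a typical graph. The assignment task remains hard for bounded-depth message passing: for large $k$, local algorithms fail on random signings at density $5\cdot2^k\ln k/k$ [8].

Finally, Castellana and Zdeborová [9] asked whether quantum satisfiability is substantially more restrictive than adversarial satisfiability. For large $k$, the generic quantum threshold is below $0.6\cdot2^k$ [7]. Hence, for $0.6\cdot2^k\le\alpha\le\alpha_k$, a typical graph is satisfiable for all classical polarities and unsatisfiable for generic quantum constraints.

## 4 Conclusions

**Practical Takeaways and Future Work.** For large $k$ and $N$, editing polarities cannot turn a typical random formula of density at most $\alpha_k$ into an unsatisfiable benchmark instance. A solver that fails after such edits has missed exponentially many solutions.

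Our proof is not algorithmic, and its constants do not cover small $k$. It also leaves a window of width $k^2$. Testing the prediction of [9] inside that window would require finer weights.

**Closing Remarks.** Random polarities are almost unnecessary for the satisfiability of random $k$-SAT. For large $k$, the random graph accounts for the entire satisfiable phase, up to an exponentially small fraction of its length.

## A Appendix

The proofs are arranged as follows.

1. Appendix A.1 proves that random graphs are expanding.
2. Appendix A.2 proves the deterministic estimates for the weights.
3. Appendices A.3 and A.4 prove the two probabilistic lemmas.
4. Appendix A.5 proves the theorems.

### A.1 Expansion

**Proof of Proposition 3.1.** Distinctness within clauses holds by definition in the data model. It suffices to show that each remaining condition fails with probability $o(1)$ in the slot model, on the event that distinctness holds.

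*(E1).* The sum $\sum_xd_x^2$ equals $kM$ plus twice the number of unordered pairs of slots with the same variable. The indicators of these coincidences are pairwise independent with mean $1/N$. Chebyshev's inequality gives the bound.

*(E2).* If a set of $t$ clauses fails the condition, each of its clauses has at least three variables shared with other clauses of the set. Exposing its $kt$ slots in order then reveals at least $3t/2$ repeats. The probability that such a set exists is at most
$$(e\alpha N/t)^t\,2^{kt}(kt/N)^{3t/2}=\big(C_k\sqrt{t/N}\big)^t .$$
For small $\eta$, the sum over $1\le t\le\eta N$ is $o(1)$.

*(E3).* Let $|U|=uN\ge1$. The number of clauses in question is binomial, with mean at most
$$k^2\alpha\min\{u,\tau\}|U|\le k^2\alpha\sqrt{u\tau}\,|U|.$$
Put $t=e^2k^2\alpha\sqrt\tau|U|$, so that $t\ge4|U|$. The probability of exceeding $t$ is at most $(\sqrt u/e)^t\le(u^2e^{-4})^{|U|}$. There are at most $(2e/u)^{|U|}$ pairs $(B,U)$ with this value of $|U|$. The total failure probability is at most $\sum_{j=1}^N(2e^{-3}j/N)^j=o(1)$.

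*(E4).* The number of clauses meeting $U$ is binomial with mean $\lambda=M(1-(1-|U|/N)^k)$. For $t=\gamma\lambda+N/\gamma$ we have $t^2\ge4\lambda N$. The Chernoff bound gives failure probability at most $e^{-t^2/(2\lambda)}\le e^{-2N}$. A union bound over $U$ finishes the proof. ∎

### A.2 Estimates for the Weights

**Proof of Lemma 3.1.** Let $\ell=|J_a|$, $V=1+\ell+\binom\ell2$, and $y_j=s_{aj}m(X_{aj})$ for $j\in J_a$. Then $D_a=2^\ell-V\ge2^{k-2}$, and
$$\sum_{T\in\mathcal T_a}\prod_{j\in T}y_j=\prod_j(1+y_j)-\Lambda(y),\qquad\Lambda(y)=1+\sum_jy_j+\sum_{i<j}y_iy_j. \tag{2}$$
On the discrete cube, $\Lambda=\frac12\big((1+\sum_jy_j)^2+1-\ell\big)$. By multilinearity, $-k/2\le\Lambda\le V$ on $[-1,1]^\ell$.

(a) The function $-g_a$ is an average of monomials bounded by one. All of them equal one on a violating assignment.

(b) Equation (2) gives $g_a\le V/D_a\le2k^2\rho$, which proves the claim when $u_2\ge1/k$. If $u_2<1/k$, then
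$$|g_a|\le4\rho\sum_{t\ge3}\binom kt u_1u_2^{t-1}\le4\rho k^3u_1u_2^2\sum_{t\ge3}\frac1{t!}\le\rho k^3u_1u_2^2.$$

(c) Normalize so that $\|x_j\|_2=1$, and put $p=\prod_jx_j(0)$. Let $\mathbf T$ contain each $j$ independently with probability $x_j(1)^2$. Conditioning on the smallest element of $\mathbf T$ shows that
$$\mathbb P(|\mathbf T|\ge2)\le\mathbb P(\mathbf T\ne\varnothing)^2=(1-p^2)^2.$$
By Cauchy–Schwarz, the sum in (c) is at most
$$p+2D_a^{-1/2}(1-p^2)\le p+4D_a^{-1/2}(1-p)\le1.\qquad∎$$

Set $\delta_1=k^{-24}$ and $\delta_0=\delta_1^2/2$. For $q\in[-1,1]^N$, define
$$Q_a(q)=D_a^{-2}\sum_{T\in\mathcal T_a}\prod_{j\in T}q(X_{aj}).$$

**Lemma A.1.** *If $G$ is expanding, then the following hold for every pattern and all $m,q\in[-1,1]^N$.*

*(a) If $\|m\|_1\le\delta_1N$, then $\sum_{a\in R}g_a(m)\le\frac12I(m)$.*

*(b) If $\sum_xq(x)\ge\delta_0N$, then $\sum_{a\in R}Q_a(q)\le I(q)-8\rho N$.*

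*Proof.* (a) Let $U_t=\{x:|m(x)|>t\}$ and $B=U_{k^{-8}}$. Then $|B|\le k^{-16}N$. For each clause,
$$u_1u_2^2\le\int_0^12t\,\big(k^{-8}\mathbf 1_{u_2>t}+\mathbf 1_{u_1>k^{-8},\,u_2>t}\big)\,dt.$$
Sum over all clauses. Apply (E3) to $(U_t,U_t)$ with $\tau=1$, and to $(B\cap U_t,U_t)$ with $\tau=k^{-16}$. Since $\int_0^12t|U_t|\,dt=\|m\|_2^2$, the sum is at most $2e^2k^{-6}\alpha\|m\|_2^2$. Lemma 3.1(b) and $\rho\alpha\le1$ give
$$\sum_{a\in R}g_a(m)\le\frac{4e^2}k\|m\|_2^2\le\tfrac14\|m\|_2^2\le\tfrac12I(m).$$

(b) Put $p_x=(1-q(x))/2$, and let $p\le(1-\delta_0)/2$ be the mean of these numbers. Write $D=2^k-1-k-\binom k2$ and $\beta=\alpha2^k/D^2$. Expanding gives $\beta=\ln2-(1-\ln2)k^2\rho+O(k\rho)$, so
$$\ln2-k^2\rho\le\beta\le\ln2-0.3k^2\rho .$$
The shortened clauses contribute at most $\rho N$. For every other clause, (2) gives the nonnegative upper bound
$$Q_a(q)\le D^{-2}\Big(2^k\prod_j(1-p_{X_{aj}})+k/2\Big).$$
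We sum this bound over all clauses. Let $U$ contain each $x$ independently with probability $p_x$. The product above is the probability that clause $a$ misses $U$. Apply (E4) to $U$, and use $\mathbb E(1-|U|/N)^k=(1-p)^k+o(1)$ and the convexity of $I$. For either value of $\gamma$, we obtain
$$\Psi:=\frac1N\Big(\sum_{a\in R}Q_a(q)-I(q)\Big)\le\beta-\beta(1-\gamma)\big(1-(1-p)^k\big)-\ln2+h(p)+\Big(\frac2\gamma+k+2\Big)\rho .$$

If $p\le k^{-2}$, take $\gamma=1/k$. Then $\beta(1-\gamma)(1-(1-p)^k)\ge(k\ln2-2)p$. Since $h(p)-tp\le\ln(1+e^{-t})$ for every $t$,
$$\Psi\le(-0.3k^2+e^2+3k+2)\rho\le-8\rho.$$

Otherwise take $\gamma=2^{-k/2}$. Then $\Psi\le f(p)+4\cdot2^{-k/2}$, where $f(p)=(1-p)^k\ln2-\ln2+h(p)$. There are three ranges.

- If $k^{-2}\le p\le1/k$, then $f(p)\le-\frac12kp\ln2+p(1+2\ln k)\le-k^{-2}$.
- If $1/k\le p\le0.1$, then $f(p)\le(e^{-1}-1)\ln2+h(0.1)<-0.1$.
- If $0.1\le p\le(1-\delta_0)/2$, then $f(p)\le0.9^k-\delta_0^2/2$.

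In each range, $\Psi\le-\delta_0^2/4\le-8\rho$ for large $k$. ∎

### A.3 Spread Measures for Every Pattern

For a partition $\mathcal P$, let $\mathcal F_{\mathcal P}$ be the $\sigma$-field that records which cell contains each $X_{aj}$. Given $\mathcal F_{\mathcal P}$, the slots are independent and uniform in their cells.

We use two elementary facts. For uniform $\sigma$, the vector $\sigma^{\mathcal P}$ takes at most $(N+1)^{|\mathcal P|}$ values, and by the method of types [11] each value $m$ satisfies
$$\big\langle\mathbf 1_{\sigma^{\mathcal P}=m}\big\rangle\le e^{-I(m)}. \tag{3}$$
Also,
$$\|\sigma^{\mathcal P}\|_1=\max\{\sigma\cdot v:\ v\in\{\pm1\}^N\text{ constant on the cells of }\mathcal P\}. \tag{4}$$

**Lemma A.2.** *Fix a pattern, $b\in\{1,2\}$, $K\in\mathbb N$, and a partition $\mathcal P_0$. Let $\mathfrak P$ be the set of refinements of $\mathcal P_0$ with at most $4^K|\mathcal P_0|$ cells. For deterministic functions $f_{\mathcal P}\ge0$ on $b$-tuples of assignments, put*
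$$Y_{\mathcal P}=\sum_\omega f_{\mathcal P}(\omega)\,\nu^{\otimes b}(\omega).$$
*Suppose that $\mathbb E[Y_{\mathcal P}\mid\mathcal F_{\mathcal P}]\le A$ for all $\mathcal P\in\mathfrak P$ whenever $G$ is expanding. Then, for $A'>0$,*
$$\mathbb P\big(G\text{ is expanding and }Y_{\mathcal P}\ge A'\text{ for all }\mathcal P\in\mathfrak P\big)\le(A/A')^K.$$

*Proof.* Given tuples $\omega_1,\dots,\omega_K$, let $\mathcal P_i$ refine $\mathcal P_{i-1}$ according to the values of $\omega_i$. Define $Z_0=1$ and
$$Z_j=\sum_{\omega_1,\dots,\omega_j}\ \prod_{i=1}^j\mathbf 1\big\{\mathbb E[Y_{\mathcal P_{i-1}}\mid\mathcal F_{\mathcal P_{i-1}}]\le A\big\}\,f_{\mathcal P_{i-1}}(\omega_i)\,\nu^{\otimes b}(\omega_i).$$
For fixed $\omega_1,\dots,\omega_{j-1}$, the first $j-1$ factors and the last indicator are $\mathcal F_{\mathcal P_{j-1}}$-measurable. Summing over $\omega_j$ and conditioning on this field gives $\mathbb EZ_j\le A\,\mathbb EZ_{j-1}$. Hence $\mathbb EZ_K\le A^K$.

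On the event in the statement, all indicators equal one. Summing in reverse order then gives $Z_K\ge(A')^K$. Markov's inequality completes the proof. ∎

**Proof of Lemma 3.2.** Choose $\delta>0$ with $12k\alpha\sqrt\delta\le\rho$.

*Step 1: correlated pairs.* Take $b=2$ and the trivial partition $\mathcal P_0$. Let $f_{\mathcal P}(\sigma,\sigma')$ indicate that both assignments are $\delta$-balanced on $\mathcal P$ and that $\sigma\cdot\sigma'\ge\delta_0N$.

For such a pair, put $m=\sigma^{\mathcal P}$, $m'=(\sigma')^{\mathcal P}$ and $q=(\sigma\sigma')^{\mathcal P}$, where the product is coordinatewise. Expand
$$\mathbb E\big[(1+g_a(\sigma))(1+g_a(\sigma'))\mid\mathcal F_{\mathcal P}\big]$$
over pairs of monomials $(T,T')$. The diagonal terms sum to $1+Q_a(q)$. Every other term contains a factor $m(X_{aj})$ or $m'(X_{aj})$. The coefficients of $1+g_a$ have absolute sum $2$. The conditional expectation, which is nonnegative, is therefore at most
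$$\exp\Big(Q_a(q)+4\sum_j\big(|m(X_{aj})|+|m'(X_{aj})|\big)\Big).$$

Suppose $G$ is expanding. Cauchy–Schwarz and (E1) give $\sum_xd_x|m(x)|\le k\alpha\sqrt{2\delta}\,N$, and likewise for $m'$. The error terms thus sum to at most $\rho N$ over all clauses. Now multiply over $a\in R$, use Lemma A.1(b), and apply (3) to the uniform vector $\sigma\sigma'$. For partitions with boundedly many cells, this gives
$$\mathbb E[Y_{\mathcal P}\mid\mathcal F_{\mathcal P}]\le(N+1)^{|\mathcal P|}e^{-7\rho N}\le e^{-6\rho N}.$$

Apply Lemma A.2 with $A'=e^{-4\rho N}$, taking $K=K(k,C)$ large enough for a union bound over patterns. Outside an event of probability $\frac12e^{-CN}$, if $G$ is expanding then every pattern has a partition $\mathcal Q$ with at most $n=4^K$ cells and $Y_{\mathcal Q}<e^{-4\rho N}$. Let $\bar\nu$ be the restriction of $\nu$ to assignments that are $\delta$-balanced on $\mathcal Q$.

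*Step 2: halfspaces.* Fix $v\in\{\pm1\}^N$, and suppose $z=\bar\nu\{\sigma:\sigma\cdot v\ge\delta_1N\}$ is positive. The normalized restriction of $\bar\nu$ to this halfspace has a mean of squared norm at least $\delta_1^2N$. Two independent samples from it therefore have expected inner product at least $2\delta_0N$. Their inner product is then at least $\delta_0N$ with probability at least $\delta_0$. Thus $\delta_0z^2\le Y_{\mathcal Q}$, and
$$z\le\delta_0^{-1/2}e^{-2\rho N}.$$
Taking $v=\sigma$ proves the bound on atoms. By (4), every partition $\mathcal P$ also satisfies
$$\bar\nu\{\sigma\text{ is not }\delta_1\text{-balanced on }\mathcal P\}\le2^{|\mathcal P|}\delta_0^{-1/2}e^{-2\rho N}. \tag{5}$$

*Step 3: balanced assignments.* Now take $b=1$ and
$$f_{\mathcal P}(\sigma)=e^{I(\sigma^{\mathcal P})/2}\,\mathbf 1\{\sigma\text{ is }\delta_1\text{-balanced on }\mathcal P\}.$$
We have $\mathbb E[\nu(\sigma)\mid\mathcal F_{\mathcal P}]=2^{-N}\prod_{a\in R}(1+g_a(\sigma^{\mathcal P}))$. If $G$ is expanding, Lemma A.1(a) and (3) give $\mathbb E[Y_{\mathcal P}\mid\mathcal F_{\mathcal P}]\le(N+1)^{|\mathcal P|}$.

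Apply Lemma A.2 with $A=e^{\varepsilon N/4}$ and $A'=e^{\varepsilon N/2}$. Choose a new constant $K$ large enough for a union bound over all patterns and the at most $(n')^N$ partitions $\mathcal P_0$ with at most $n'$ cells. Outside an event of probability $\frac12e^{-CN}$, if $G$ is expanding then, for every pattern, each such $\mathcal P_0$ has a refinement $\mathcal P$ with boundedly many cells and $Y_{\mathcal P}<e^{\varepsilon N/2}$.

Convexity gives $I(\sigma^{\mathcal P_0})\le I(\sigma^{\mathcal P})$. Split the assignments according to whether they are $\delta_1$-balanced on $\mathcal P$, and use (5):
$$\sum_\sigma\bar\nu(\sigma)\exp\Big(\min\big\{\tfrac12I(\sigma^{\mathcal P_0}),\rho N\big\}\Big)\le e^{\varepsilon N/2}+O(e^{-\rho N})\le e^{\varepsilon N}.\qquad∎$$

### A.4 Cancellation within a Batch

**Proof of Lemma 3.3.** The inequality in Lemma 3.1(c) is preserved by tensor products. Indeed, if nonnegative tensors $t,t'$ satisfy it, then for nonnegative arrays $x_j$,
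$$\sum_{b,b'}t(b)t'(b')\prod_jx_j(b_j,b'_j)\le\sum_bt(b)\prod_j\|x_j(b_j,\cdot)\|_2\le\prod_j\|x_j\|_2. \tag{6}$$

Let $E$ be the set of retained slots of $F$, and let $E_j$ consist of those in position $j$. Regard $H$ as a function on $\{\pm1\}^E$. Its Fourier coefficients are indexed by families $(T_a)_{a\in F}$. A coefficient vanishes unless more than $\theta N$ of the sets $T_a$ are nonempty. Consequently,
$$\big|\widehat H((T_a)_a)\big|\le2^{-\theta N}\prod_{a\in F}t_a(T_a).$$

Put $\Omega=\{\pm1\}^K$ and regard $H^{\otimes K}$ as a function on $\Omega^E$. Write $\mathbf E$ and $\mathbf P$ for expectation and probability under the uniform measure on this space. Let $f_j$ be any function of the coordinates in $E_j$. Expand in the Fourier basis, apply (6) to $K$ copies of each $t_a$, and use Parseval's identity. This gives
$$\Big|\mathbf E\Big[H^{\otimes K}\prod_{j=1}^kf_j\Big]\Big|\le2^{-K\theta N}\prod_{j=1}^k\big(\mathbf Ef_j^2\big)^{1/2}. \tag{7}$$

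Fix assignments $\sigma^1,\dots,\sigma^K$. Each $x\in U$ has a column $(\sigma^1(x),\dots,\sigma^K(x))\in\Omega$. Let $\pi$ be the empirical distribution of these columns, and let $\mathcal C\subseteq\Omega^E$ be the set of arrays with empirical distribution $\pi$. The random bijection produces a uniform element of $\mathcal C$, so
$$\mathbb E\prod_{i=1}^KH(\sigma^i)=\frac{\mathbf E[H^{\otimes K}\mathbf 1_{\mathcal C}]}{\mathbf P(\mathcal C)}.$$

Specifying the empirical distribution on each $E_j$ splits $\mathcal C$ into at most $(N+1)^{k2^K}$ product sets. By (7), each contributes at most $2^{-K\theta N}\mathbf P(\mathcal C)^{1/2}$ to the numerator in absolute value. The method of types [11] gives
$$\mathbf P(\mathcal C)\ge(N+1)^{-2^K}e^{-|U|\,\mathrm{KL}(\pi)},$$
where $\mathrm{KL}$ denotes relative entropy with respect to the uniform measure on $\Omega$. Therefore
$$\Big|\mathbb E\prod_{i=1}^KH(\sigma^i)\Big|\le(N+1)^{(k+1)2^K}\,2^{-K\theta N}\,e^{|U|\,\mathrm{KL}(\pi)/2}. \tag{8}$$

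Let $\mathcal P_i$ consist of $[N]\setminus U$ together with the cells into which $\sigma^1,\dots,\sigma^{i-1}$ divide $U$. It has at most $2^K$ cells. By the chain rule and $|U|\le\rho N$,
$$\tfrac12|U|\,\mathrm{KL}(\pi)=\tfrac12\sum_{i=1}^K\sum_{x\in U}I\big((\sigma^i)^{\mathcal P_i}(x)\big)\le\sum_{i=1}^K\min\big\{\tfrac12I\big((\sigma^i)^{\mathcal P_i}\big),\rho N\big\}.$$
Multiply (8) by $\prod_i|\mu(\sigma^i)|$ and sum over $\sigma^K,\dots,\sigma^1$ in that order. Since $|\mu|$ is spread, each summation contributes at most $e^{\varepsilon N}$. ∎

### A.5 Proofs of the Theorems

**Proof of Theorem 3.2.**

*Step 1: batches.* Fix an integer $\Delta\ge\max\{e^2k^3\alpha,\,2(k\alpha)^2/\rho\}$, and suppose $G$ is expanding. We can retain $k-1$ slots of every clause so that each variable occupies at most $\Delta$ retained slots.

To see this, form a network with capacity $k-1$ from the source to each clause, capacity $1$ on each slot, and capacity $\Delta$ from each variable to the sink. By the integral max-flow min-cut theorem, it suffices that
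$$\sum_a\big(\#\{j:X_{aj}\in U\}-1\big)_+\le\Delta|U|\qquad\text{for all }U\subseteq[N].$$
This follows from (E3) with $\tau=1$ and $B=U$.

Restore every discarded slot whose variable has $d_x\le\Delta$. Retained degrees are still at most $\Delta$. By (E1), at most $\sum_xd_x^2/\Delta\le\rho N$ clauses remain shortened.

Greedily color the clauses with $k\Delta$ colors so that clauses of the same color share no retained variable. Split the color classes into batches with at most $\rho N$ retained slots each. Allowing empty batches, we obtain $F_1,\dots,F_r$ with $r=\lceil k\Delta+2k\alpha/\rho\rceil$.

*Step 2: constants.* Take $\delta$ from Lemma 3.2, and put $c(\theta)=\theta\ln(e\alpha/\theta)$. Choose $\theta_r\ge\dots\ge\theta_1>0$, in this order, so that
$$r\theta_r\le\min\{\eta,1\},\qquad r\,c(\theta_r)\le\delta^2/4,\qquad r\,c(\theta_{i-1})\le\theta_i/4\quad(2\le i\le r).$$
Set $\varepsilon=\theta_1/8$. Define $W_i,L_i,H_i$ as in (1). Since $|g_a|\le1$, counting subsets gives $|L_i|\le e^{c(\theta_i)N}$. Hence
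$$|L_1\cdots L_r|\le e^{\delta^2N/4},\qquad|L_1\cdots L_{i-1}|\le e^{\theta_iN/4}. \tag{9}$$

Given $C$, take $n=n(k,C)$ from Lemma 3.2. A *configuration* consists of a signing, retained slots as in a pattern, a division of the clauses into $r$ batches with at most $\rho N$ retained slots each, and partitions $\mathcal Q_0,\dots,\mathcal Q_r$ with at most $n$ cells each. Configurations are defined without reference to $G$. There are at most $e^{C'N}$ of them, for some $C'=C'(k,C)$. Fix an even $K$ with $\varepsilon K\ge C+C'+1$.

*Step 3: the union bound.* Fix a configuration. Let $\chi$ indicate that $\sigma$ is $\delta$-balanced on every $\mathcal Q_i$. For $0\le i\le r$, let $\nu_i=2^{-N}W_{i+1}\cdots W_r$. For $1\le i\le r$, put
$$\mu_i=e^{-\theta_iN/4}\,\chi\,L_1\cdots L_{i-1}\,\nu_i .$$
By (9), $|\mu_i|\le\chi\nu_i$. Call the configuration *bad at $i$* if all three of the following hold:

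- the retained slots of $F_i$ occupy distinct variables;
- $|\mu_i|$ is $(\varepsilon,2^K)$-spread;
- $\big|\sum_\sigma\mu_i(\sigma)H_i(\sigma)\big|>2^{-\theta_iN}e^{2\varepsilon N}$.

Condition on all clauses outside $F_i$. This determines $\mu_i$. Condition also on the retained slots of $F_i$ occupying distinct variables that form a given set $U$. Their placement is then a uniform bijection onto $U$.

By Lemma 3.3 and Markov's inequality, the probability of being bad at $i$ is at most $(N+1)^{(k+1)2^K}e^{-\varepsilon KN}$. With probability at least $1-e^{-CN}$, therefore, no configuration is bad at any index.

*Step 4: counting solutions.* Assume that $G$ is expanding, that no configuration is bad, and that the conclusion of Lemma 3.2 holds with $\varepsilon$ and $n'=2^K$. Take any signing, and use the retained slots and batches of Step 1. For $0\le i\le r$, let $\mathcal Q_i$ be the partition given by Lemma 3.2 for the active set $F_{i+1}\cup\dots\cup F_r$.

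Each $\chi\nu_i$ is spread, and hence so is each $|\mu_i|$. Since this configuration is not bad, the $i$-th summand in (1) has absolute value at most
$$e^{\theta_iN/4}\,2^{-\theta_iN}e^{2\varepsilon N}\le e^{-(\ln2-1/2)\theta_iN}=o(1).$$

The product $L_1\cdots L_r$ is $1$ plus a sum of terms $g_S$ with $1\le|S|\le\eta N$. By (E2), each such $S$ contains a clause $a$ with at most two variables that occur elsewhere in $S$. Every monomial of $g_a$ has at least three distinct variables, so it contains a variable absent from all other clauses of $S$. Thus $\langle g_S\rangle=0$, and
$$\langle L_1\cdots L_r\rangle=1 .$$

By (4) and Hoeffding's inequality, $\langle1-\chi\rangle\le(r+1)2^ne^{-\delta^2N/2}$. Together with (9), this gives $\langle\chi L_1\cdots L_r\rangle=1+o(1)$. Identity (1) now yields
$$\sum_\sigma\chi(\sigma)\nu_0(\sigma)=1+o(1).$$

By Lemma 3.1(a), the measure $\chi\nu_0$ is supported on satisfying assignments. By Lemma 3.2, its atoms are at most $e^{-3\rho N/2}$. The signing therefore has at least $e^{\rho N}$ solutions.

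For expanding graphs, the excluded events have total probability at most $2e^{-CN}$ in the slot model. Since $C$ is arbitrary, the theorem follows in the data model as well. ∎

**Proof of Theorem 3.1.** For $\alpha=\alpha_k$, part (a) follows from Proposition 3.1 and Theorem 3.2. For smaller $\alpha$, use the first $\lfloor\alpha N\rfloor$ clauses of a graph of density $\alpha_k$. Every signing extends to the larger graph, and deleting clauses preserves solutions.

For part (b), fix any graph whose clauses have distinct variables. A uniform signing has $2^N(1-2^{-k})^M$ solutions in expectation. This tends to zero when $\alpha\ge2^k\ln2$, and Markov's inequality proves the claim. ∎
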